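# Firm Demand Response with Movable Load and Colluding Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demand response (DR) programs with self-reported baselines deter inflation by calling only a random fraction of their agents. They presume that load which leaves a called meter is switched off. If it can move to an uncalled or unenrolled meter, the program pays for reductions that never reach the grid. We determine how much true reduction can still be guaranteed.

In our model, risk-neutral agents have private concave utilities that saturate at their baselines. They collude in undeclared groups of at most $c$ members, formed independently of the aggregator's lottery. They can also move load to unenrolled connections, whose background consumption has no known bound. We consider all mechanisms with dominant consumption plans, voluntary participation in expectation, and payments that are Lipschitz in the unenrolled load. The supremum of the fractions of a large pool's load that can be shed with probability tending to one is the root $\beta_c\in(0,1)$ of

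$$\prod_{j=1}^{c}\Big(1-\frac{\beta}{j}\Big)=1-\frac{\pi^e}{\pi_{\max}},$$

where $\pi^e$ is the retail price and $\pi_{\max}$ bounds the marginal utilities. This capacity decays only as $1/\ln c$. It is approached by a mechanism that reads one feeder meter and collects no reports. If groups may declare themselves, and groups without flexible load must not profit, the capacity grows by a factor of at most $(1+o(1))\ln\ln c$.

## I. Introduction

An aggregator that sells demand response promises the utility a firm reduction in load. It buys this reduction from agents whose *baselines*, the amounts they would otherwise have consumed, it cannot observe.

Muthirayan, Kalathil, Poolla and Varaiya [1] showed how random calling addresses this difficulty. Agents report their baselines, and those who are not called are penalized for consuming less than they reported. With a uniform reward, inflation is unprofitable when each agent is called with probability at most $\pi^e/\pi_{\max}$. The aggregator meets its target by calling that fraction of a large pool in every event.

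This design places called and uncalled meters side by side, and many flexible loads can move between them. A fleet can charge at another depot, a computing job can run at another site, and a household can use a neighbor's outlet. The called meter then records a reduction while the feeder records none.

Calling everyone or no one would remove the incentive to move load within the pool, but it would deliver nothing in most events. The question is whether firm delivery survives at all.

### A. Our Contributions

We keep the setting of [1], with risk-neutral agents whose utilities saturate at their baselines, and allow any concave shape below the baseline. Groups of at most $c$ agents share messages, money and load. They can also draw power through unenrolled connections, where it is mixed with an unknown background load.

Our main result is the exact firm capacity $\beta_c$ of a large pool when groups are undeclared (Theorem 3). The upper bound covers all mechanisms with dominant consumption plans, voluntary participation, and payments that are Lipschitz in the unenrolled load. Such mechanisms may collect arbitrary individual reports and use nonlinear payments based on every meter.

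The matching mechanism uses only the feeder meter (Theorem 2). At $c=1$ it approaches the fraction $\pi^e/\pi_{\max}$ of [1] without observing any individual's consumption. For large $c$,

$$\beta_c\sim\frac{1}{\ln c}\,\ln\frac{\pi_{\max}}{\pi_{\max}-\pi^e}. \tag{1}$$

The idea is to keep the settlement price secret and give each agent a private hint about it. The hints are designed so that groups of every size up to $c$ are persuaded to curtail with nearly the same probability.

Two further results complement this one. If load moves only among enrolled meters, a self-reported baseline mechanism with two bounded prices delivers a fraction of order $1/\ln c$ (Theorem 1). If groups may declare themselves, and groups without flexible load must not profit, the capacity is at most $(1+o(1))\beta_c\ln\ln c$ (Theorem 4).

### B. Related Work

Self-reported baselines were extended to uncertain consumption in [2], which shows that an optimal report equates expected marginal utility with the retail price. General valuations in a repeated market are treated in [3]. Astier and Léautier [4] relate incentive compatible rebates to critical peak pricing. These papers underlie our use of a random price whose mean is the retail price. In their models, each load stays behind its own meter. Strategic spatial load shifting is studied in [5], as a question of market power.

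Payments based on a group's total output go back to Holmström [6] and Segerson [7]. Rahman and Obara [8] use secret random recommendations to create individual incentives from a joint outcome. Chen and Micali [9] study mechanisms in which coalitions declare themselves.

Our hints are a form of private Bayesian persuasion [10], [11]. The closest work there is by Haghtalab, Qiao and Yang [12]. They find a loss of order $k$ for submodular objectives when each positive recommendation must survive any $k$ leaked signals. They also bound expected losses under random leaks. We allow one member's message to overturn another's, and we require delivery with high probability for every partition into groups.

Our payments use Hoeffding's decomposition [13], divided among agents as in the Shapley value [14]. The product that defines $\beta_c$ is familiar from the fluctuation theory of Sparre Andersen [15] and Spitzer [16]. Proposition 1 is a one-sided form of their correspondence between orderings and cycles. We use it only as a tool and include a proof.

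## II. Problem Formulation

| Symbol | Meaning |
|---|---|
| $N$, $c$ | number of agents, largest group size |
| $\pi^e$, $\pi_{\max}$ | retail price, bound on marginal utilities |
| $b_k$, $b_C$, $B$ | baseline of agent $k$, of group $C$, of the pool |
| $x_C$ | total consumption of group $C$ |
| $q_k$, $q_0$, $Q$ | reading of meter $k$, unenrolled load, feeder total |
| $m_k$, $t_k$ | private message and payment to agent $k$ |

### A. Consumer Model

Let $0<\pi^e<\pi_{\max}$. Agent $k$ has a private baseline $b_k\in[0,1]$ and a private continuous concave utility $u_k$ on $[0,\infty)$, with $u_k(0)=0$. Its slope lies in $(\pi^e,\pi_{\max}]$ below $b_k$ and is zero above $b_k$. The model of [1] is the case $u_k(x)=\pi_k\min(x,b_k)$.

The agents are partitioned into *groups* of size at most $c$. A *population* consists of the utilities and the partition. Load moves freely within a group, so group $C$ has utility

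$$u_C(x)=\max\Big\{\sum_{k\in C}u_k(x_k):\ x_k\ge 0,\ \sum_{k\in C}x_k=x\Big\}.$$

This function has the same properties as $u_k$, with baseline $b_C=\sum_{k\in C}b_k$.

The group draws $q_k\ge0$ through each member's meter and $y_C\ge0$ through an unenrolled connection. Its consumption is $x_C=\sum_{k\in C}q_k+y_C$. It maximizes its expected net utility

$$\mathbb E\Big[u_C(x_C)-\pi^e x_C+\sum_{k\in C}t_k\Big].$$

### B. Aggregator Model

The unenrolled load is $q_0=z+\sum_C y_C$, where the background $z\ge0$ is arbitrary and unknown. The feeder total is $Q=z+\sum_Cx_C$. The aggregator knows $c$, $\pi^e$ and $\pi_{\max}$, and it may observe all of $q_0,q_1,\dots,q_N$.

The *true reduction* is $\Delta=B-\sum_Cx_C$, where $B=\sum_kb_k$.

### C. Event Time-line

*Period 1 (Reporting).* Each agent sends a report, which may be any function of its own utility.

*Period 2 (Selection).* The aggregator draws a secret outcome $\omega$, whose law may depend on the reports. It sends agent $k$ a private message $m_k(\omega)$.

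*Period 3 (Consumption and payment).* Each group pools its messages $m_C$ and chooses its draws. Agent $k$ receives $t_k(\omega,q_0,\dots,q_N)$, which may be negative and may also depend on the reports.

For given reports, payments are bounded on bounded sets of readings and uniformly Lipschitz in $q_0$.

The partition is independent of $\omega$. It is also *undeclared*: the reports do not depend on it, as when groups form after Period 1. Section IV-D allows groups to be declared.

### D. The Group's Problem

A *plan* is a bounded measurable map from a group's messages to its draws.

**Definition 1.** A mechanism is *admissible* if each group has a plan, depending only on its members and their utilities, with the following properties. For every population, every $z$, and all plans of the other groups:

- **(A1)** the plan maximizes the group's expected net utility;
- **(A2)** that expected net utility is at least $u_C(b_C)-\pi^eb_C$.

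These conditions express dominance and voluntary participation. We call these plans the *dominant plans*.

**Definition 2.** A fraction $\beta\in[0,1]$ is *firm* if there are admissible mechanisms, one for each $N$, whose dominant plans give $\Pr(\Delta<\beta B)\to0$ as $B\to\infty$, uniformly over populations. The *firm capacity* is the supremum of the firm fractions.

*Remark 1.* A mechanism whose payments ignore $q_0$ delivers nothing, even when $c=1$. Any group below its baseline gains by drawing more through the unenrolled connection. This applies to the mechanisms of [1].

## III. Own-Meter Settlement in a Closed Pool

We begin with a simpler case that shows how secret prices work. Call the pool *closed* if unenrolled connections are unavailable, so that $y_C=0$.

Even here, the mechanisms of [1] obtain nothing from a group unless all its members are called, because an uncalled member can host the group's load at the retail price. Under independent calls with probability $\pi^e/\pi_{\max}$, groups of size $c$ deliver on average at most a fraction $(\pi^e/\pi_{\max})^c$ of their load.

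### A. Mechanism Definition

An *ideal ticket* has a label uniform on $[0,1]$ and an independent color. The color is red with probability $\alpha$ and green otherwise. Write $\mu$ for the law of an ideal ticket.

Choose a price $H>\pi_{\max}$ and a cutoff $\theta_0\in(0,1)$, and set

$$A=\frac{\pi_{\max}(H-\pi^e)}{\pi^e(H-\pi_{\max})}>1,\qquad \alpha=\frac{\ln\big(A/(A-1)\big)}{\ln(1/\theta_0)}.$$

Take $\theta_0$ small enough that $\alpha<1$. Then $W(\theta)=A\big(1-(\theta_0/\theta)^\alpha\big)$ is a distribution function on $[\theta_0,1]$.

*Step 1 (Reporting).* Agent $k$ reports a baseline $f_k$.

*Step 2 (Secret price).* The aggregator sets $R=H$ with probability $\pi^e/H$, and $R=0$ otherwise.

*Step 3 (Tickets).* It draws independent ideal tickets. If $R=H$, it also draws $\Theta\sim W$ and replaces each ticket whose label is below $\Theta$ by a red ticket with label $\Theta$. Each agent privately receives its ticket.

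*Step 4 (Payment).* After consumption, $t_k=(R-\pi^e)(f_k-q_k)$.

### B. Group Decisions

Say that a group is *called* if its smallest label is red and at least $\theta_0$. A group can check this without the aggregator knowing who belongs to it.

**Theorem 1.** *Suppose the pool is closed and groups break ties toward lower consumption. Under the two-price mechanism:*

(a) *it is weakly dominant to report true baselines, consume $0$ when called, and consume $b_C$ otherwise;*

(b) *this strategy satisfies (A2), and an uncalled group's total payment is zero;*

(c) *for every $\beta<a=\alpha(1-\theta_0)^c$, we have $\Pr(\Delta<\beta B)\le e^{-2(a-\beta)^2B/c}$.*

*Proof:* See Appendix C.

*Remark 2.* For fixed $H$ and $\theta_0=1/(c\ln c)$, as $c\to\infty$,

$$a\sim\frac1{\ln c}\,\ln\frac{1-\pi^e/H}{1-\pi^e/\pi_{\max}}.$$

The exponential decay in $c$ has become logarithmic. Payments satisfy $|t_k|\le H|f_k-q_k|$ whatever the size of the pool.

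## IV. Feeder-Settled Ticket Mechanism (FSTM)

We return to the full model. Payments must now depend on the feeder total. We also refine the hints to remove the loss in Theorem 1.

### A. Mechanism Definition

Let $\beta_c$ be the unique root in $(0,1)$ of

$$\prod_{j=1}^c(1-\beta/j)=1-\pi^e/\pi_{\max}. \tag{2}$$

Fix $\alpha\in(0,\beta_c)$ and an integer $n>c^2$. Put $s_0=1$ and

$$s_j=\prod_{i=1}^j(1-\alpha/i),\qquad \eta=\pi^e-\pi_{\max}(1-s_c)>0 .$$

*Step 1 (Tickets).* Each agent privately receives an independent ideal ticket, with its label rounded up to a multiple of $1/n$. This is its message $m_k$.

*Step 2 (Effective prices).* For $1\le k\le c$, define a law $\nu_k$ on $c$-tuples of tickets as follows. Draw $c$ ideal tickets. Replace the $k$ tickets with the smallest labels by red tickets that all bear the $k$-th smallest label. Let

$$\nu=\sum_{k=1}^c(s_{k-1}-s_k)\,\nu_k .$$

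This measure is exchangeable and has mass $1-s_c$. Let $\nu^{(j)}$ be its marginal on $j$ tickets.

For a set $C$ of $j\le c$ agents, let $[m_C]$ be the set of ideal $j$-tuples that round to $m_C$. Define

$$P_C=\eta+\pi_{\max}\frac{\nu^{(j)}([m_C])}{\mu^j([m_C])},\qquad P_\emptyset=\pi^e. \tag{3}$$

*Step 3 (Secret rates).* Set

$$h_T=\sum_{S\subseteq T}(-1)^{|T\setminus S|}P_S,\qquad \Lambda_k=\sum_{T\ni k,\ |T|\le c}\frac{h_T}{|T|}.$$

*Step 4 (Payment).* Fix in advance any forecast $F$ of the feeder total. After consumption, pay $t_k=\Lambda_k(F-Q)$.

### B. Group Decisions

A group is now *called* if every ticket that bears its smallest label is red.

**Theorem 2.** *Let $a=\alpha\big(1-c^2/(2n)\big)$. For every population with groups of size at most $c$, FSTM has the following properties:*

(a) *group $C$ has expected net utility $\mathbb E[u_C(x_C)-P_Cx_C]$, whatever $F$, $z$ and the other groups' plans are;*

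(b) *the mechanism is admissible, called groups consume $0$, and no group exceeds its baseline;*

(c) *for every $\beta<a$, we have $\Pr(\Delta<\beta B)\le e^{-2(a-\beta)^2B/c}$;*

(d) *the expected payment to group $C$ is at most $\pi^e(1-a)b_C$.*

*Proof:* See Appendix D.

*Remark 3.* FSTM collects no reports, so it does not matter whether groups form before or after Period 1. Utilities may also be random and realized just before consumption, provided they are independent of the tickets. Theorem 2 then applies conditionally on them.

*Remark 4.* The ratio of expected payout to expected reduction is at most $\pi^e(1-a)/a$. For $c=1$, this bound approaches $\pi_{\max}-\pi^e$ as $a\to\beta_1$. That is the reward price of the baseline-only mechanism in [1].

The realized payments, however, can be very large in either direction. FSTM establishes the capacity, and it relies heavily on risk neutrality.

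### C. Firm Capacity

**Theorem 3.** *In the model of Section II, for every $c\ge1$, the firm capacity equals $\beta_c$. As $c\to\infty$, it satisfies (1).*

*Proof:* See Appendix E.

*Remark 5.* Equation (2) can be read as a budget. Grow a group one member at a time. In any admissible mechanism, its effective price is a nonnegative supermartingale that starts at $\pi^e$. This price can reach $\pi_{\max}$ with probability at most $\pi^e/\pi_{\max}$.

With ideal tickets, the $j$-th member brings a new smallest label that is red with probability $\alpha/j$, independently over $j$. The growing group is therefore called at some size with probability $1-\prod_j(1-\alpha/j)$. The proof shows that no other firm calling rule uses less of the budget, and that the prices (3) waste none of it.

### D. Declared Groups

Suppose instead that groups exist before Period 1 and report jointly. A mechanism could then reward them for revealing their membership. A *strategy* now consists of the members' reports and a plan. We require (A1) and (A2) with strategies in place of plans, and add a safeguard against baseline inflation:

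- **(A3)** a group with $b_C=0$ cannot obtain positive expected net utility, whatever $z$ and the other groups' strategies are.

**Theorem 4.** *With declared groups, under (A1)–(A3), the firm capacity is at least $\beta_c$. For fixed $\pi^e$ and $\pi_{\max}$, it is at most $(1+o(1))\,\beta_c\ln\ln c$ as $c\to\infty$.*

*Proof:* See Appendix F.

In particular, no positive fraction is firm against groups of all sizes, whether or not they are declared.

## V. Case Study

We use the prices of [1], $\pi^e=0.15$ and $\pi_{\max}=1.30$ dollars per kWh. The table gives the fraction of discretionary load that can be shed, computed from the formulas above. The two-price mechanism uses $H=13$ and $\theta_0=1/(5c)$.

| $c$ | 1 | 2 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Independent calls as in [1], closed pool (upper bound) | 11.5% | 1.3% | $<10^{-9}$ | $<10^{-93}$ | $<10^{-937}$ |
| Two-price mechanism, closed pool | 5.5% | 3.9% | 2.3% | 1.5% | 1.1% |
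| Capacity $\beta_c$, full model | 11.5% | 7.9% | 4.1% | 2.4% | 1.6% |

To deliver one firm kWh, the aggregator must enroll about 8.7 kWh of discretionary load when agents act alone. In the full model, it needs about 24 kWh against groups of ten and about 61 kWh against groups of a thousand.

## VI. Conclusion

For undeclared, risk-neutral groups with movable load, equation (2) gives the exact firm capacity of admissible mechanisms in a large pool. It extends the calling bound $\pi^e/\pi_{\max}$ of [1] to every group size, and a single feeder meter suffices to approach it.

Three questions remain open. We do not know whether the factor $\ln\ln c$ in Theorem 4 can be removed. We have proved no upper bound for closed pools. The capacity with feeder settlement and a fixed limit on realized payments is also unknown.

## Appendix

### A. Mathematical Preliminaries

*Concentration* [17]. Let $X_C$ be independent indicators with means at least $a$. Let $0\le b_C\le c$ and $\sum_C b_C=B$. Since $\sum_C b_C^2\le cB$, Hoeffding's inequality gives, for $\beta<a$,

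$$\Pr\Big(\sum_Cb_CX_C<\beta B\Big)\le e^{-2(a-\beta)^2B/c}. \tag{4}$$

*Optional stopping* [18]. Let $P_0=\pi^e,P_1,\dots,P_L$ be a nonnegative supermartingale, and let $a_i\in[0,1]$ be adapted. Stopping at step $i$ with probability $a_i$ gives

$$\sum_{i=1}^L\mathbb E\Big[P_i\,a_i\prod_{l<i}(1-a_l)\Big]\le\pi^e. \tag{5}$$

In particular, $\Pr(\max_iP_i\ge\pi_{\max})\le\pi^e/\pi_{\max}$.

*Limiting rates.* Fix a mechanism and a finite family of populations. For a population $Y$, let $\tau^Y_k(w)$ be the random payment to agent $k$ when the enrolled meters follow the dominant plans and $q_0=w$.

The variables $-\tau_k^Y(Z)/Z$, for $Z\ge1$, are uniformly bounded. So there is one sequence $Z\to\infty$ along which each converges weakly in $L^2$ to a limit $\Lambda^Y_k$. By the Lipschitz property, for all bounded random variables $g$ and $y\ge0$,

$$\mathbb E\big[g\,\tau_k^Y(Z+y)\big]=-Z\,\mathbb E\big[g\,\Lambda^Y_k\big]+o(Z) \tag{6}$$

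along this sequence. A subscript $C$ on $\tau$ or $\Lambda$ denotes a sum over $k\in C$.

### B. Three Intermediate Results

**Proposition 1.** *Let $\mathcal F$ be a family of nonempty subsets of a finite nonempty set $S$. Let $\operatorname{ord}(\mathcal F)$ count the orderings of $S$ whose nonempty initial segments all lie in $\mathcal F$. Let $\operatorname{cyc}(\mathcal F)$ count the permutations of $S$ whose cycles, viewed as sets, all lie in $\mathcal F$. Then $\operatorname{ord}(\mathcal F)\le\operatorname{cyc}(\mathcal F)$.*

*Proof:* We use induction on $|S|$. The case $|S|=1$ is an equality.

Fix $v\in S$ and put $S'=S\setminus\{v\}$. Let $\mathcal F_0$ consist of the members of $\mathcal F$ contained in $S'$. For $w\in S'$, let $\mathcal F_w$ consist of the sets $T\subseteq S'$ such that either $w\notin T$ and $T\in\mathcal F$, or $w\in T$ and $T\cup\{v\}\in\mathcal F$.

In a permutation, $v$ is either fixed or follows a unique $w$ in its cycle. Hence

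$$\operatorname{cyc}(\mathcal F)=\mathbf 1\{\{v\}\in\mathcal F\}\operatorname{cyc}(\mathcal F_0)+\sum_{w\in S'}\operatorname{cyc}(\mathcal F_w).$$

Now take an ordering counted by $\operatorname{ord}(\mathcal F)$ and delete $v$.

- If $\{v\}\notin\mathcal F$, then $v$ was not first. Let $w$ be its immediate predecessor. The remaining ordering is counted by $\operatorname{ord}(\mathcal F_w)$.
- If $\{v\}\in\mathcal F$ and $v$ was last, the remaining ordering is counted by $\operatorname{ord}(\mathcal F_0)$.
- If $\{v\}\in\mathcal F$ and $v$ was not last, let $w$ be its immediate successor. The remaining ordering is counted by $\operatorname{ord}(\mathcal F_w)$.

The original ordering can be recovered from the remaining one and the index $w$ or $0$. So $\operatorname{ord}$ satisfies the displayed recursion with $\le$ in place of equality, and the induction closes. ∎

**Proposition 2.** *For $1\le j\le c$, we have $\nu^{(j)}\ge\mu^j$ on the set of $j$-tuples whose smallest label is unique and red.*

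*Proof:* By symmetry, consider tuples in which ticket 1 is red and has the smallest label $\theta$. Let $I$ be binomial with parameters $c-j$ and $\theta$. We compute the densities, relative to $\mu^j$, of two disjoint parts of the marginal of $\nu_k$.

(i) *None of the first $j$ tickets is replaced.* This happens when at least $k$ of the other $c-j$ labels lie below $\theta$. The density is $\Pr(I\ge k)$.

(ii) *Ticket 1 is replaced and tickets $2,\dots,j$ are not.* There are $\binom{c-j}{k-1}$ choices for the other replaced tickets. The largest of the $k$ replaced labels has density $k\theta^{k-1}$. The remaining $c-j-k+1$ unseen labels must exceed $\theta$. Under $\mu$, a red ticket with label $\theta$ has density $\alpha$. The relative density is therefore

$$\frac1\alpha\binom{c-j}{k-1}k\,\theta^{k-1}(1-\theta)^{c-j-k+1}=\frac k\alpha\Pr(I=k-1).$$

Multiply by $s_{k-1}-s_k=\alpha s_{k-1}/k$ and sum over $k$. Part (i) contributes $\mathbb E[1-s_I]$. Since $I\le c-1$, part (ii) contributes $\mathbb E[s_I]$. The total is $1$. ∎

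**Proposition 3.** *Fix an admissible mechanism, and give every agent the utility $\pi_{\max}\min(x,1)$. For $1\le|C|\le c$, let $x_C$ be the consumption under the dominant plan of $C$. There are functions $P_C$ of $m_C$, with $P_\emptyset=\pi^e$, such that almost surely:*

(a) *$P_C\ge0$, and $P_C\ge\pi_{\max}$ whenever $x_C<|C|$;*

(b) *$\mathbb E[P_{C\cup\{k\}}\mid m_C]\le P_C$ whenever $|C|<c$ and $k\notin C$.*

*Proof:* The reports, and hence the law of $\omega$, are the same for all partitions. Let $Y(C)$ be the population in which $C$ is a group and all other agents act alone. Define

$$P_C=\pi^e+\mathbb E\big[\Lambda_C^{Y(C)}\mid m_C\big].$$

(a) Fix $\delta>0$ and an event $E$ determined by $m_C$. Put $\gamma=\pi_{\max}$ if $E\subseteq\{x_C\le|C|-\delta\}$, and $\gamma=0$ otherwise. Let $y$ be the total unenrolled draw under the dominant plans in $Y(C)$, and let

$$\varphi(z)=\mathbb E\big[\mathbf 1_E\,\tau_C^{Y(C)}(z+y)\big].$$

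On $E$, the group could draw an extra $\delta$ through the unenrolled connection. This adds at least $\gamma\delta$ to its utility and $\pi^e\delta$ to its bill. By (A1),

$$\varphi(z+\delta)-\varphi(z)\le(\pi^e-\gamma)\,\delta\Pr(E)\qquad\text{for all }z\ge0.$$

Summing over $z=0,\delta,2\delta,\dots$ gives $\varphi(Z)\le(\pi^e-\gamma)Z\Pr(E)+O(1)$. By (6), $\mathbb E[\mathbf 1_EP_C]\ge\gamma\Pr(E)$. Since $E$ and $\delta$ are arbitrary, (a) follows.

(b) For $C=\emptyset$, apply (A2) to the group $\{k\}$ with $z=Z$. Its expected payment is bounded below uniformly in $Z$. So (6) gives $\mathbb E P_{\{k\}}\le\pi^e$.

Now let $C\ne\emptyset$, let $C'=C\cup\{k\}$, and let $E$ be determined by $m_C$. In $Y(C)$, take $z=0$ and let $C$ draw an extra $Z$ through the unenrolled connection on $E$. Condition (A2) for $\{k\}$ must still hold. By (6),

$$\mathbb E\big[\mathbf 1_E\Lambda_k^{Y(C)}\big]\le0. \tag{7}$$

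In $Y(C')$, the group $C'$ could follow the plans of $C$ and $\{k\}$ on $E$. All other agents use the same plans in both populations, so on $E$ this reproduces the readings of $Y(C)$. The switch changes utility and retail bills by an amount that does not depend on $z$. Applying (A1) with $z=Z$, and then (6), gives

$$\mathbb E\big[\mathbf 1_E\Lambda_{C'}^{Y(C')}\big]\le\mathbb E\big[\mathbf 1_E\big(\Lambda_C^{Y(C)}+\Lambda_k^{Y(C)}\big)\big].$$

Together with (7), this proves (b). ∎

### C. Proof of Theorem 1

Since $\mathbb ER=\pi^e$, a group's expected net utility is $\mathbb E[u_C(x_C)-Rx_C]$. It depends neither on the reports nor on the other groups. Truthful reporting is thus weakly dominant, and the group consumes as if the price were $\mathbb E[R\mid m_C]$.

Let $\theta$ be the group's smallest label, and set $W=0$ below $\theta_0$. If $\theta$ occurs more than once, then almost surely $R=H$ and the group is called.

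If $\theta$ occurs once, the likelihood ratio of $R=H$ to $R=0$ is

$$W(\theta)+\mathbf 1\{\text{the label }\theta\text{ is red}\}\,\frac{\theta W'(\theta)}{\alpha}.$$

The first term covers the case in which none of the group's tickets was replaced. The second covers the case in which exactly one was.

For a called group this ratio equals $A$. The posterior odds of $R=H$ are then

$$\frac{A\pi^e}{H-\pi^e}=\frac{\pi_{\max}}{H-\pi_{\max}}.$$

The expected price is therefore $\pi_{\max}$, and the group consumes $0$. For an uncalled group the ratio is at most $1$. The expected price lies in $[0,\pi^e]$, and the group consumes $b_C$. This proves (a).

Always consuming $b_C$ yields $u_C(b_C)-\pi^eb_C$, so the optimal strategy satisfies (A2). An uncalled group has $\sum_{k\in C}(f_k-q_k)=0$. This proves (b).

If a group's original tickets would have called it, so do its final tickets. The former events are independent across groups and have probability $\alpha(1-\theta_0)^{|C|}\ge a$. Now (4) gives (c). ∎

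### D. Proof of Theorem 2

(a) The measures $\nu^{(j)}$ are marginals of one exchangeable measure of mass $1-s_c$. So (3) gives $\mathbb E[P_{S\cup\{k\}}\mid m_S]=P_S$ for $|S|<c$ and $k\notin S$. This includes $S=\emptyset$, by the choice of $\eta$.

Pair $S$ with $S\cup\{k\}$ in the definition of $h_T$. Averaging $h_T$ over any one ticket $m_k$ with $k\in T$ then gives zero. Möbius inversion gives $P_C=\sum_{T\subseteq C}h_T$.

The group's total rate is $\Lambda_C=\sum_T h_T\,|T\cap C|/|T|$, summed over nonempty $T$ with $|T|\le c$. Writing $m_{-C}$ for the tickets outside $C$, we obtain

$$\mathbb E[\Lambda_C\mid m_{-C}]=0,\qquad \mathbb E[\Lambda_C\mid m_C]=P_C-\pi^e.$$

The quantity $F-Q+x_C$ depends only on $m_{-C}$. Hence the group's expected payment is $-\mathbb E[(P_C-\pi^e)x_C]$, which proves (a).

(b) Since $P_C\ge\eta>0$, the function $u_C(x)-P_Cx$ attains its maximum, and every maximizer lies in $[0,b_C]$. Choosing a maximizer for each $m_C$ gives (A1). Comparing with the constant plan $b_C$ gives (A2), because $\mathbb EP_C=\pi^e$.

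If the group is called, $\mu^{|C|}$-almost every tuple in $[m_C]$ has a unique smallest label, and that label is red. By Proposition 2, $P_C\ge\eta+\pi_{\max}$. So $x_C=0$.

(c) A group's rounded labels are distinct with probability at least $1-c^2/(2n)$. It is therefore called with probability at least $a$, independently of the other groups. Apply (4).

(d) Since $\mathbb EP_C=\pi^e$, the expected payment equals $\mathbb E[(P_C-\pi^e)(b_C-x_C)]$. This is at most $\pi^eb_C-\pi^e\,\mathbb E[b_C-x_C]$, which is at most $\pi^e(1-a)b_C$. ∎

### E. Proof of Theorem 3

By Theorem 2, every $\beta<\beta_c$ is firm. For the converse, let $\beta$ be firm and use the utilities of Proposition 3, so that $B=N$. Say that a set $C$ *curtails* at $\omega$ if $x_C<|C|$. Let $\rho_j(\omega)$ be the fraction of all $j$-sets that curtail.

*Step 1: sets of every size must curtail often.* Fix $j\le c$. Draw a uniformly random partition into $\lfloor N/j\rfloor$ groups of size $j$ and fewer than $j$ singletons. Then

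$$\beta N\Pr(\Delta\ge\beta N\mid\omega)\le\mathbb E[\Delta^+\mid\omega]\le N\rho_j(\omega)+c .$$

Firmness holds uniformly over partitions. Hence, as $N\to\infty$,

$$\mathbb E(\beta-\rho_j)^+\to0. \tag{8}$$

*Step 2: a growing group rarely curtails.* Choose $c$ distinct agents in uniformly random order, and let $C_j$ consist of the first $j$. By Proposition 3 and (5),

$$\Pr(\text{none of }C_1,\dots,C_c\text{ curtails})\ge1-\pi^e/\pi_{\max}. \tag{9}$$

*Step 3: comparison.* Condition on $\omega$ and on the set $C_c$. Apply Proposition 1 to the nonempty subsets of $C_c$ that do not curtail. The left side of (9) is then at most the probability that no cycle of a uniformly random permutation of $C_c$ curtails.

Given the cycle lengths $j_1,\dots,j_l$, the cycles are uniformly random disjoint sets of these sizes. Independent uniformly random sets of these sizes are disjoint with probability at least $1-c^2/N$, and conditionally on this they have the same law. So, given $\omega$ and the lengths, the probability that no cycle curtails is at most

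$$\prod_{i=1}^l\big(1-\rho_{j_i}(\omega)\big)+c^2/N.$$

By (8), the expectation of this bound has upper limit at most $(1-\beta)^l$.

The number of cycles $l$ of a uniform permutation of $c$ elements satisfies $\mathbb E x^l=x(x+1)\cdots(x+c-1)/c!$. Taking $x=1-\beta$, we conclude that

$$1-\pi^e/\pi_{\max}\le\prod_{j=1}^c(1-\beta/j).$$

The product is decreasing in $\beta$, so $\beta\le\beta_c$.

Finally, taking logarithms in (2) shows that $\beta_c\sum_{j\le c}1/j$ is bounded, so $\beta_c\to0$. It then gives

$$\beta_c\sum_{j\le c}\frac1j+O(\beta_c^2)=\ln\frac{\pi_{\max}}{\pi_{\max}-\pi^e},$$

which is (1). ∎

### F. Proof of Theorem 4

FSTM ignores reports. By Theorem 2(a), a group with $b_C=0$ obtains $-\mathbb E[P_Cx_C]\le0$. So (A3) holds, and the lower bound follows.

For the upper bound, let $\beta$ be firm. Fix integers $K\ge2$ and $L\ge1$ with $4K^L\le c$. We show that

$$(1-\beta)^L\ge1-\frac{\pi^e}{\pi_{\max}}-\frac{10L}{K}. \tag{10}$$

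Take $K=\lceil\ln c\rceil$ and $L=\lfloor\log_K(c/4)\rfloor$. Then $L\sim\ln c/\ln\ln c$ and $L/K\to0$, so (10) and (1) give the theorem.

*Step 1: a random population.* For $1\le i\le L$ and $K^i\le j<2K^i$, a group of *class* $(i,j)$ has $j$ members. Each has utility $\pi_{\max}\min(x,K^i/j)$, so the group's baseline is $K^i$.

Let the numbers of groups in the classes be independent, with the number in class $(i,j)$ uniform on the integers in $[MK^{-2i},\,MK^{-2i}+\sqrt M]$. Add singletons with zero baseline to reach a fixed total $N(M)$, and assign the agents' names uniformly at random. Call this population $Y$.

Below, $o(1)$ refers to $M\to\infty$. For each $i$, the classes $(i,\cdot)$ have total baseline $M(1+o(1))$.

Independently for each $i$, choose $j_i$ uniformly from $[K^i,2K^i)$, and then a uniformly random group $G_i$ of class $(i,j_i)$. Put $C_i=G_1\cup\dots\cup G_i$, so that $|C_i|\le4K^i\le c$.

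Let $Y_i$ be obtained from $Y$ by making $C_i$ one group, with baseline $K^i$ split evenly and marginal utility $\pi_{\max}$. In $Y_i$, this group can *imitate* $G_1,\dots,G_i$ by sending their reports and following their plans. Doing so reproduces the lottery, readings and payments of $Y$.

*Step 2: surplus.* A group's *surplus* is its expected net utility minus $u_C(b_C)-\pi^eb_C$. For these utilities, the surplus under the dominant strategies lies in $[0,\pi^eb_C]$. The lower bound is (A2). For the upper bound, the same agents with zero baselines could use the same strategy and lose at most $\pi_{\max}b_C$ in utility, so (A3) applies.

For fixed $M$, only finitely many populations occur. Average each surplus over $z\in[0,Z]$, and pass to a subsequence of the sequence in (6) along which all these averages converge. For $b_C>0$, let $v(Y,C)\in[0,\pi^e]$ be the limit divided by $b_C$.

*Step 3: effective prices.* Fix $Y$ and $G_1,\dots,G_L$. Set $P_0=\pi^e$ and

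$$P_i=\pi^e+\mathbb E\big[\Lambda^Y_{C_i}\mid m_{C_i}\big].$$

For $i\ge2$, let $C_{i-1}$ imitate in $Y_{i-1}$ and draw an extra $Z$ through the unenrolled connection on an event determined by its messages. As in (7), condition (A2) for $G_i$ gives $\mathbb E[\Lambda^Y_{G_i}\mid m_{C_{i-1}}]\le0$. For $i=1$, take $z=Z$ instead. So $(P_i)$ is a supermartingale.

If $C_i$ imitates in $Y_i$ at $z=0$ and draws an extra $Z$ on $\{P_i<0\}$, it obtains $Z\,\mathbb E[(-P_i)^+]+o(Z)$. By (A1), this is bounded above. Hence $P_i\ge0$.

*Step 4: a bound on the gain from moving load.* Let $a_i=(1-x_{G_i}/K^i)^+$. In $Y_i$, let $C_i$ imitate, and let it draw an extra $e=a_iK^i\,\mathbf 1\{P_i<\pi_{\max}\}$ through the unenrolled connection. We account for three effects.

- The group's utility is at least that of $G_i$ plus $\pi_{\max}e$.
- By (A2), the expected payment to each $G_l$, net of its retail bill, is at least $-\pi^eK^l$. The sum over $l<i$ is at least $-2\pi^eK^{i-1}$.
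- The extra draw costs $\pi^ee$ at retail. Averaged over $z\in[0,Z]$, it changes the payment by $e\,\tau^Y_{C_i}(Z)/Z+O(1/Z)$, by the Lipschitz property. By (6), the expectation of this change tends to $-\mathbb E[e\,\Lambda^Y_{C_i}]$.

Therefore (A1) gives

$$\mathbb E\big[a_i(\pi_{\max}-P_i)^+\big]\le v(Y_i,C_i)-v(Y,G_i)+2\pi^e/K. \tag{11}$$

We now average over $Y$ and the chosen groups. Put $\bar v_i(j)=\mathbb E[v(Y,G_i)\mid j_i=j]$ and $J=j_1+\dots+j_{i-1}\le4K^{i-1}$.

Condition on $j_1,\dots,j_i$, and suppose $j_i+J<2K^i$. The class counts of $Y_i$ then differ from those of $Y$ by a fixed vector with entries in $\{0,\pm1\}$. This shift changes their law by $o(1)$ in total variation. Given the counts, invariance under renaming shows that $(Y_i,C_i)$ is a uniformly named population with a uniformly chosen group of class $(i,j_i+J)$. So the conditional mean of $v(Y_i,C_i)$ is $\bar v_i(j_i+J)+o(1)$.

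For fixed $J$, the differences $\bar v_i(j+J)-\bar v_i(j)$ telescope over $K^i\le j<2K^i-J$. Their contribution to the average is at most $\pi^eJ/K^i\le4\pi^e/K$.

The event $j_i+J\ge2K^i$ has probability at most $4/K$. On it, the left side of (11) is at most $\pi_{\max}$. Averaging over all the randomness, we obtain

$$\mathbb E\big[a_i(\pi_{\max}-P_i)^+\big]\le10\pi_{\max}/K+o(1). \tag{12}$$

*Step 5: conclusion.* Use the identity $1-\prod_i(1-a_i)=\sum_ia_i\prod_{l<i}(1-a_l)$ and the bound $\pi_{\max}\le P_i+(\pi_{\max}-P_i)^+$. Together with (5) and (12), they give

$$\pi_{\max}\,\mathbb E\Big[1-\prod_{i=1}^L(1-a_i)\Big]\le\pi^e+\frac{10L\pi_{\max}}{K}+o(1).$$

Given $Y$ and $\omega$, the $a_i$ are independent. The average of their conditional means is at least $\Delta/B-o(1)$, since each group is chosen with probability proportional to its baseline, up to a factor $1+o(1)$.

Firmness and the arithmetic–geometric mean inequality now give

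$$\limsup_{M\to\infty}\ \mathbb E\prod_{i=1}^L(1-a_i)\le(1-\beta)^L.$$

This proves (10). ∎
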